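# Approximate Factor Model Estimation with Errors Correlated along a Dense Random Network

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study a factor model for $p$ variables whose idiosyncratic errors may have arbitrary correlations across the edges of an observed network. Edges are independent, with unknown probabilities bounded away from one. A constant fraction of all pairs may therefore be correlated, and the error covariance may have eigenvalues of order $\sqrt p$. We assume $T\ge\log p$ independent sub-Gaussian observations, a fixed number of factors, bounded loadings and variances, and bounded row sums of absolute error covariances over unlinked pairs. We then estimate the loadings with mean squared error $O_p(1/T+\log^5(p)/p)$, with no condition on factor strength. This is minimax optimal up to the logarithm in the second term. The network helps even when it is independent of the loadings: for a dense Erdős–Rényi network and $T\le p^{1-\varepsilon}$, the minimax rate is $1/T$ when the network is observed and $1/T+p^{-1/2}$ when it is not. For delocalized loadings, a polynomial-time estimator attains our bound.

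**Key words and phrases:** Approximate factor model, cross-sectional dependence, minimax rate, network, weak factors.

## 1. Introduction

Approximate factor models tell common from idiosyncratic variation by the size of eigenvalues. The classical theory bounds the eigenvalues of the error covariance $\Sigma_e$ (Chamberlain and Rothschild, 1983; Bai, 2003). The theory of principal components (PCA) for weak factors still needs the factor strength to dominate $\|\Sigma_e\|$ (Fan, Yan and Zheng, 2024).

A recent literature adds an observed network (Yu et al., 2020; Li, Xu and Zhu, 2024). Zhao, Fan and Zhang (to appear; ZFZ below) let the loadings generate a dense latent space network and obtain faster loading rates from it. Their identification theorem allows $\Sigma_e$ to have order $p^2$ nonzero entries, but their rates require bounded absolute row sums. This restriction is severe, because linked units are the ones most likely to share idiosyncratic shocks, and each unit has order $p$ links.

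We ask what can be learned when the correlations between linked units are unrestricted. Throughout, the number of factors is fixed, the observations are independent and sub-Gaussian, the loadings and variances are bounded, and the edges are independent with probabilities bounded away from one. The row sum condition is kept only for unlinked pairs. There are three main findings.

First, the additional order $p^2$ nuisance parameters cost almost nothing. For $\log p\le T\le p/\log^5p$, the loadings can be estimated at the rate $1/T$, which cannot be improved in the worst case even with observed factors and independent errors. The factors may be strong, weak, local or a mixture, and may be far weaker than the leading eigenvalues of $\Sigma_e$.

Second, this is impossible without the network. For a dense Erdős–Rényi network and $T\asymp p$, the loadings of any factor with strength $\|b\|^2\gg\log^5p$ are consistently estimable. From the panel alone, a factor with strength of order $\sqrt p/\log p$ cannot even be detected. The gain differs in kind from that of ZFZ, since this network carries no information about the loadings by itself.

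Third, for Gaussian data on an Erdős–Rényi network with uncorrelated unlinked errors, the detection threshold for a delocalized factor has exact order $(p\omega/T)^{1/2}$. Here $\omega$ is the order of the clique number.

The closest earlier method is that of Zhang, Cai and Wu (2022), who impute a known set of corrupted covariance entries for an incoherent signal. Their bound is driven by the spectral norm of the sampling noise. Here that norm can be too large to give the rate $1/T$, and our central device is to avoid it by working within spectral bands of an estimate of $\Sigma_e$.

Several ingredients are borrowed. Our weighting matrix is a variant of the theta program of Lovász (1979), studied on random graphs by Juhász (1982). Its sampling error is handled as in Chen, Gittens and Tropp (2012). Chen and Zhang (2026) bounded the Frobenius norm of matrices supported on a random graph using the log-determinant potential, which Christiano (2014) used in online learning. Our Lemma 6 is a variant of their bound, and we claim no novelty for it. Extracting disjoint bases from the rows of a loading matrix is suggested by the identification proof of ZFZ.

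Section 2 gives the model and the estimator, Section 3 the results, and Section 4 concludes. All proofs are in the Supplementary Material below.

## 2. Model and Estimation

### 2.1 Model

We observe a symmetric adjacency matrix $A\in\{0,1\}^{p\times p}$ with zero diagonal, and
$$Y_t=Bf_t+e_t,\qquad t=1,\dots,T.$$
The matrix $B=(b_1,\dots,b_p)^\top\in\mathbb R^{p\times r}$ is nonrandom and $r$ is fixed. Since $B$ may be rank deficient, $r$ is only an upper bound on the number of factors. Let $\mathcal U_i=\{j\ne i:A_{ij}=0\}$. For $0\le M\le p-1$, define
$$\mathcal C(A,M)=\Big\{\Sigma\succeq0:\ \max_i\Sigma_{ii}\le1,\ \ \max_i\sum_{j\in\mathcal U_i}|\Sigma_{ij}|\le M\Big\}.$$

**Assumption 1.** The $A_{ij}$, $i<j$, are independent with means $P_{ij}\le\rho$, where $\log(p)/p\le\rho\le\bar\rho$ for a constant $\bar\rho<1$. The $P_{ij}$ are unknown and may depend on $B$.

**Assumption 2.** $\max_i\|b_i\|\le1$, and $\Sigma_e\in\mathcal C(A,M)$. The matrix $\Sigma_e$ may be any function of $A$.

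**Assumption 3.** Given $A$, the pairs $(f_t,e_t)$ are i.i.d. and centered, $f_t$ is independent of $e_t$, and their covariances are $I_r$ and $\Sigma_e$. Every linear form in $f_t$ or in $e_t$ has $\psi_2$-norm at most $\kappa$ times its standard deviation. Also, $T\ge\log p$.

The next condition is used only where stated. Let $P_B$ be the projection onto the column space $\mathrm{col}(B)$.

**Assumption 4 (delocalized loadings).** $\max_i(P_B)_{ii}\le\mu/p$ for a constant $\mu\ge2$.

Assumption 4 does not restrict factor strength. The network of ZFZ satisfies Assumption 1, and their error covariances lie, after scaling, in $\mathcal C(A,M)$ with $M=O(1)$. Our class is much larger. If $P_{ij}=\rho$, then with high probability $\mathcal C(A,0)$ contains $I+c(p\rho)^{-1/2}A$, whose top eigenvalue has order $\sqrt{p\rho}$.

We write $\|\cdot\|$ for the Euclidean or spectral norm, $\|\cdot\|_{\max}$ for the largest absolute entry, $\circ$ for the entrywise product, and $X_i$ for row $i$ of $X$. The loss is
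$$\ell(\widehat B,B)=p^{-1}d^2(\widehat B,B),\qquad d(X,X')=\min_{O^\top O=I_r}\|XO-X'\|_F.$$
Constants $c,C$ depend only on the constants in the assumptions. Limits are taken as $p\to\infty$ along arbitrary sequences of models, so all bounds are uniform. Put
$$\zeta=\sqrt{\log(p)/T},\qquad \bar M=M+\log p,\qquad \omega=\log p/\log(1/\rho).$$

### 2.2 Estimation

For symmetric $X$ with leading eigenpairs $(\lambda_k,u_k)$, let $\mathcal P(X)$ have columns $\max(\lambda_k,0)^{1/2}u_k$, $k\le r$. Let $h=\lceil\bar M/\zeta\rceil$ and $\|v\|_{(h)}=\max_{|H|\le h}\sum_{j\in H}|v_j|$.

A *spanning set* of a family of vectors is a subfamily that represents every member with coefficients in $[-1,1]$. A basis of maximal volume is a spanning set, by Cramer's rule.

Split the sample into three blocks of $\lfloor T/3\rfloor$ periods, with second moment matrices $S_1,S_2,S_3$.

**Step 1 (pilot fit).** Among $p\times r$ matrices with rows in the unit ball, let $\widetilde B$ minimize
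$$\max_i\big\|(S_1-\widetilde B\widetilde B^\top)_{i,\mathcal U_i}\big\|_{(h)}.$$
Then, $\lceil\log^2p\rceil$ times in succession, remove $r$ rows of $\widetilde B$ that form a spanning set of the rows still present. Let $R$ index the remaining rows.

**Step 2 (error covariance).** Let $Q$ minimize $\|Q\|$ over symmetric matrices with $\|Q\|_{\max}\le1/(1-\bar\rho)$ and $Q_{ij}=1$ whenever $i=j$ or $A_{ij}=1$. Set
$$\widehat\Sigma=\{Q\circ(S_1-\widetilde B\widetilde B^\top)\}_{RR}.$$

**Step 3 (spectral bands).** Restrict $S_2,S_3$ to $R$, and let $J=\lceil\log_2p\rceil$. Let $\Pi_0,\dots,\Pi_J$ be the spectral projections of $\widehat\Sigma$ for the intervals $(-\infty,1]$, $(1,2]$, $(2,4],\dots,(2^{J-1},\infty)$. Let $\Pi$ project onto the span of all columns of
$$\mathcal P\{\Pi_j(S_2-\widehat\Sigma)\Pi_j\},\qquad 0\le j\le J.$$

**Step 4 (final fit).** The rows of $\widehat B$ in $R$ are given by $\mathcal P\{\Pi(S_3-\widehat\Sigma)\Pi\}$. The other rows are zero.

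To see the purpose of Step 3, suppose $\Sigma_e$ has an eigenvalue of order $\sqrt p$. The sampling noise in $S_2$ can then have norm of order $p^{3/4}T^{-1/2}$, which exceeds the target $p/T$ once $T\gg\sqrt p$. The excess lies between different spectral bands. Step 3 uses only within-band information, and Step 4 aligns the pieces in a space of dimension $O(\log p)$.

Step 1 is nonconvex. Under Assumption 4 it can be replaced as follows.

**Step 1′.** Put $\xi=\zeta+\{(M+1)/p\}^{1/2}$. Let $(\Lambda,U)$ collect those of the top $r$ eigenpairs of $S_1$ with eigenvalue at least $C_1p\xi$, for a large constant $C_1$. Let $x_i$ minimize $\|(S_{1,i}-Ux)_{\mathcal U_i}\|$. Take $\widetilde B=(x_1,\dots,x_p)^\top\Lambda^{-1/2}$ and $R=\{1,\dots,p\}$.

This version needs one semidefinite program, $p$ regressions and $O(\log p)$ eigendecompositions.

## 3. Theoretical Properties

**Theorem 1.** *Under Assumptions 1–3, the estimator of Steps 1–4 satisfies*
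$$\ell(\widehat B,B)=O_p\Big(\frac1T+\frac{M\log p+\log^5p}{p}\Big).$$

The bound involves neither the degrees of the network nor the eigenvalues of $\Sigma_e$ or $B^\top B$.

**Theorem 2.** *Under Assumptions 1–4, the conclusion of Theorem 1 holds with Step 1′ in place of Step 1. Moreover,*
$$\|\widehat\Sigma-\Sigma_e\|=O_p\Big(\sqrt{p\rho\log^3(p)/T}+\sqrt\rho+M\Big).$$

For lower bounds we use the *reference model*: Assumptions 1–3 hold, $f_t$ and $e_t$ are Gaussian, and $P_{ij}=\rho$. Suprema are over $B$ and over rules $A\mapsto\Sigma_e$. Define
$$\delta_{p,T}=\frac{\rho}{\sqrt{p\rho+T}}\cdot\frac{\log(2+p\rho/T)}{\log p}.$$

**Theorem 3.** *In the reference model, for large $p$:*

*(i) every estimator based on the panel and the network satisfies*
$$\sup\Pr\big[\ell(\widehat B,B)\ge c\{1/T+(M+1)/p\}\big]\ge c;$$

*(ii) every estimator based on the panel alone satisfies*
$$\sup\Pr\big[\ell(\widehat B,B)\ge c(1/T+\delta_{p,T})\big]\ge c.$$

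*For some $\delta\ge c\delta_{p,T}$, every test of $B=0$ against $B=(\sqrt\delta\,\mathbf 1_p,0,\dots,0)$ based on the panel alone has maximal error probabilities summing to at least $1-o(1)$. Apart from the term $(M+1)/p$, these bounds persist under Assumption 4 with $M=0$.*

**Theorem 4.** *Under Assumptions 1–3, PCA has loss $O_p(1/T+\sqrt{\rho/p}+M/p)$. If also Assumption 4 holds, $M=0$ and $T\le p$, then some estimator based on the panel alone has loss $O_p\{(1/T+\rho/\sqrt{p\rho+T})\log^2p\}$.*

Comparing Theorems 1, 3 and 4 gives the value of the network.

**Corollary 1.** *Consider the reference model.*

*(a) If $\rho$ is constant, $M=O(1)$ and $T\le p^{1-\varepsilon}$ for a fixed $\varepsilon>0$, the minimax rate is $1/T$ with the network and $1/T+p^{-1/2}$ without it.*

*(b) If Assumption 4 holds, $M=0$ and $T\le p$, the two rates are $1/T$ and $1/T+\rho/\sqrt{p\rho+T}$, up to powers of $\log p$.*

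In case (b), ignoring logarithms, the network improves the rate exactly when $T\gg\max\{\rho^{-2},(p/\rho)^{1/2}\}$. This requires degrees above $\sqrt p$.

**Theorem 5.** *In the reference model with $r=1$ and $M=0$, condition on $A$ and consider testing*
$$H_0:B=0\qquad\text{against}\qquad H_1:\|B\|^2=s,\ \ \max_ib_i^2\le2s/p,$$
*with $\Sigma_e\in\mathcal C(A,0)$ unknown. The smallest achievable sum of maximal error probabilities converges in probability to zero if $s\gg(p\omega/T)^{1/2}$, and to one if $s\ll(p\omega/T)^{1/2}$.*

Finally, the gain found by ZFZ survives dense dependence. Let $J_p=I-\mathbf 1_p\mathbf 1_p^\top/p$. The target in ZFZ is $B_T=B(T^{-1}\sum_tf_tf_t^\top)^{1/2}$, the loading matrix when the factors are normalized in sample.

**Proposition 1.** *Let Assumptions 1–3 hold with $M=O(1)$. Suppose $\operatorname{logit}P_{ij}=\Theta_{ij}$, where $\Theta=J_pB\Omega B^\top J_p+\alpha\mathbf 1_p^\top+\mathbf 1_p\alpha^\top$ has entries bounded by a known constant, $\sigma_r^2(J_pB)\ge cp$ and $\sigma_r(\Omega)\ge v_p$. Then there is an estimator with*
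$$\ell(\widehat B,B_T)=O_p\{1/(pv_p^2)+1/(T\sqrt p)\}.$$

The bound of ZFZ for diagonal $\Sigma_e$ contains the term $(\log(p)/T)^{3/2}$, although they also allow serial dependence. Our corresponding term is at most $T^{-2}+p^{-1}$.

## 4. Concluding Remarks

A network can assist a factor model by showing where the errors are nearly uncorrelated. When the edges are independent, that information replaces the usual eigenvalue gap. We have not treated serial dependence or dependent edges, and we have not optimized the logarithm in Theorem 1. Polynomial-time computation is established only under Assumption 4.

# Supplementary Material

Section S.1 states a general bound for Steps 3 and 4. Section S.2 collects lemmas. Sections S.3–S.9 prove Theorem S.1, Theorems 1–5 and Proposition 1, in that order.

## S.1 A More General Result

The next theorem uses no network structure.

**Theorem S.1.** *Suppose Assumption 3 holds, $\max_i\|b_i\|\le1$ and $\max_i\Sigma_{e,ii}\le1$. Let the set $R$ and the symmetric matrix $\widehat\Sigma$ be any functions of $(A,S_1)$. Put*
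$$\eta=\|\widehat\Sigma-(\Sigma_e)_{RR}\|,\qquad\tau=p/T+(1+\eta+\|\Sigma_e\|_F^2/p)\log p.$$
*Then Steps 3 and 4 give $d^2(\widehat B,B)\le O_p(\tau)+p-|R|$.*

## S.2 Notation and Useful Lemmas

Write $\Sigma=\Sigma_e$, $L=BB^\top$, $\Sigma_Y=L+\Sigma$ and $\gamma=(1-\bar\rho)/2$. Let $\iota_i$ be the $i$th coordinate vector. "With high probability" (w.h.p.) means with probability tending to one. Note that $1\le\omega\le C\log p$.

Lemma 1 lists the published results that we use.

**Lemma 1.**

*(i) (Bandeira and van Handel, 2016, Corollary 3.12 and Remark 3.13.) Let $W$ be a symmetric $p\times p$ matrix with independent centered entries bounded by $a$, whose variances sum to at most $\sigma^2$ in each row. Then $\|W\|\le C(\sigma+a\sqrt{\log p})$ with probability at least $1-p^{-3}$.*

*(ii) (Vershynin, 2018, Theorem 9.2.4.) For $n$ i.i.d. centered vectors with covariance $V$ that are sub-Gaussian as in Assumption 3, the sample second moment matrix satisfies $E\|\widehat V-V\|\le C\{(\|V\|\operatorname{tr}V/n)^{1/2}+\operatorname{tr}V/n\}$.*

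*(iii) (Tropp, 2015, Theorem 4.1.1.) For fixed symmetric $p\times p$ matrices $X_t$ and independent random signs $\epsilon_t$, $E\|\sum\epsilon_tX_t\|\le\{2\log(2p)\|\sum X_t^2\|\}^{1/2}$.*

*(iv) (Powers and Størmer, 1970.) For $V,V'\succeq0$, $\|V^{1/2}-V'^{1/2}\|_F^2\le\|V-V'\|_*$, where $\|\cdot\|_*$ is the nuclear norm.*

*(v) (Ma, Ma and Yuan, 2020, Lemma 28.) For $X,X'\in\mathbb R^{p\times r}$, $d^2(X,X')\le C\|XX^\top-X'X'^\top\|_F^2/\sigma_r^2(X')$.*

**Lemma 2.** *If $\operatorname{rank}X\le q$, then $\|W\circ X\|\le q\|W\|\|X\|_{\max}$.*

**Proof:** A spanning set of the rows gives $X=\sum_{a\le q}x_ay_a^\top$ with $\|x_a\|_\infty\le1$ and $\|y_a\|_\infty\le\|X\|_{\max}$. Now use $W\circ(xy^\top)=\operatorname{diag}(x)W\operatorname{diag}(y)$. ∎

**Lemma 3.** *Let $X$ be symmetric, let $D$ have $r$ columns, and put $\epsilon=\|X-DD^\top\|$ and $\widehat D=\mathcal P(X)$. Then $\|\widehat D\widehat D^\top-DD^\top\|\le2\epsilon$ and $d^2(\widehat D,D)\le4r\epsilon$.*

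**Proof:** By Weyl's inequality, $\lambda_{r+1}(X)\le\epsilon$ and $\lambda_{\min}(X)\ge-\epsilon$. Hence $\|X-\widehat D\widehat D^\top\|\le\epsilon$, which gives the first claim. With $V=\widehat D\widehat D^\top$ and $V'=DD^\top$,
$$d^2(\widehat D,D)=\operatorname{tr}V+\operatorname{tr}V'-2\|V^{1/2}V'^{1/2}\|_*\le\|V^{1/2}-V'^{1/2}\|_F^2.$$
Apply Lemma 1(iv), noting that $V-V'$ has rank at most $2r$. ∎

For a block of $n\asymp T$ periods with second moment matrix $S$, define
$$\Gamma=\frac1n\sum f_tf_t^\top,\quad G=\frac1n\sum e_tf_t^\top,\quad S_e=\frac1n\sum e_te_t^\top,\quad\bar B=B\Gamma^{1/2}+G\Gamma^{-1/2}.$$
The matrix $\Gamma$ is invertible w.h.p., and expanding $S$ gives
$$S=\bar B\bar B^\top+S_e-G\Gamma^{-1}G^\top,\qquad0\preceq G\Gamma^{-1}G^\top\preceq S_e.\tag{1}$$

**Lemma 4.** *Under the conditions of Theorem S.1:*

*(i) $\|\Gamma^{-1}\|=O_p(1)$, and $\|G\|_F^2$ and $\|\bar B-B\|_F^2$ are $O_p(p/T)$;*

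*(ii) $\|S-\Sigma_Y\|_{\max}\le C\zeta$ w.h.p.;*

*(iii) $\|Q\circ(S-\Sigma_Y)\|=O_p(\|Q\|\zeta\log p)$.*

**Proof:** Part (i) follows from $\|\Gamma-I\|=O_p(T^{-1/2})$ and $E(\|G\|_F^2\mid A)=r\operatorname{tr}\Sigma/n$. Part (ii) follows from Bernstein's inequality and a union bound.

For (iii), note that $\|Q\circ(Y_tY_t^\top)\|\le\|Q\|\|Y_t\|_\infty^2$ and $E(\|Y_t\|_\infty^4\mid A)\le C\log^2p$. Symmetrize given $A$ and apply Lemma 1(iii). ∎

**Lemma 5.** *Under Assumption 1, w.h.p., $\|Q\|\le C\sqrt{p\rho}$, and every $\Sigma\in\mathcal C(A,M)$ satisfies*
$$\|Q\circ\Sigma-\Sigma\|\le CM,\qquad\|\Sigma\|\le C(\sqrt{p\rho}+M).$$

**Proof:** The matrix with unit diagonal and off-diagonal entries $(A_{ij}-P_{ij})/(1-P_{ij})$ is feasible in Step 2. Lemma 1(i) bounds its norm. The symmetric matrix $Q\circ\Sigma-\Sigma$ is supported on unlinked pairs, so its absolute row sums are at most $CM$. Finally, $\|Q\circ\Sigma\|\le\|Q\|$ by the Schur product theorem applied to $\|Q\|I\pm Q$. ∎

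**Lemma 6 (after Chen and Zhang, 2026).** *Under Assumption 1, w.h.p., every $\Sigma\in\mathcal C(A,M)$ satisfies $\|\Sigma\|_F^2\le Cp(\omega+M)$.*

**Proof:** Step I builds approximations to $\Sigma$ with short descriptions. Step II takes a union bound over descriptions.

Step I: Let $X=(\Sigma+I)/2$ and $\Phi(Z)=\operatorname{tr}(XZ^{-1})+\log\det Z$ for $Z\succ0$. Then $\Phi(I)\le p$ and $\Phi(Z)\ge\Phi(X)\ge0$.

Start from $Z=I$ and go through the levels $l=1,\dots,\lceil\log_2p\rceil$, with $g=2^{-l}$. Consider the vectors $x=(\iota_i\pm\iota_j)/\sqrt2$, $i<j$, and write $a=x^\top Xx\le3/2$ and $z=x^\top Zx$. While some $x$ has $|z-a|>g$, replace $Z^{-1}$ by $Z^{-1}+txx^\top$, where $t=\sigma g/8$ and $\sigma=\operatorname{sign}(z-a)$.

The update preserves positive definiteness, since $1+tz>0$. Using $\log(1+u)\ge u-u^2$ for $|u|\le1/2$, it lowers $\Phi$ by
$$\log(1+tz)-ta\ge\log\{1+t(a+\sigma g)\}-ta\ge|t|g-4t^2=g^2/16.$$
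So every level terminates. Let $Z^{(l)}$ be the matrix after level $l$, and $m_l$ the total number of updates up to then. We have
$$\max_{i\ne j}|Z^{(l)}_{ij}-X_{ij}|\le2^{-l},\qquad\sum_l4^{-l}m_l\le\tfrac43\sum_l4^{-l}(m_l-m_{l-1})\le22p.\tag{2}$$

Step II: The set $E_l=\{i<j:|Z^{(l)}_{ij}|>2^{1-l}\}$ is determined by $l$ and a list of $m_l$ updates. For large $p$, each update has at most $p^3$ possible values.

For a fixed set $E$ of pairs, Chernoff's bound shows that a fraction $1-\gamma$ or more are edges with probability at most $\exp\{-|E|\,\mathrm{KL}(1-\gamma\,\|\,\rho)\}\le\rho^{c|E|}$. This is at most $p^{-5(m+1)}$ when $|E|\ge C(m+1)\omega$. Hence, w.h.p., for all levels and all lists,
$$|E_l|\le C\,\#\{\text{unlinked pairs in }E_l\}+C(m_l+1)\omega.$$
By (2), it follows that
$$\#\{i<j:|X_{ij}|>3\cdot2^{-l}\}\le C\,\#\{i<j:A_{ij}=0,\ |X_{ij}|>2^{-l}\}+C(m_l+1)\omega.$$
Multiply by $4^{-l}$ and sum over $l$. Entries of size at most $3/p$ contribute at most $9$ to $\|X\|_F^2$, so
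$$\sum_{i\ne j}X_{ij}^2\le C\sum_i\sum_{j\in\mathcal U_i}X_{ij}^2+Cp\omega\le Cp(M+\omega).\qquad∎$$

Call an index $i$ *good for a subspace* $V$ if
$$\|v\|_{(h)}\le C_*\big(\|v_{\mathcal U_i}\|_{(h)}+\|v\|_\infty\log p\big)\qquad\text{for all }v\in V.$$

**Lemma 7.** *Under Assumption 1, for a suitable constant $C_*$, w.h.p.:*

*(i) every index is good for $\mathrm{col}(B)$;*

*(ii) for every subspace $V$ of dimension at most $2r$, all but $C\log p$ indices are good for $V$.*

**Proof:** Define the norms $\nu(v)=\|v\|_{(h)}+\|v\|_\infty\log p$ and $\nu_i(v)=\|v_{\mathcal U_i}\|_{(h)}+\|v\|_\infty\log p$, so that $\nu_i\le\nu$. If $\nu\le C'\nu_i$ on a $1/(2C')$-net of the $\nu$-unit sphere of $V$, then $\nu\le2C'\nu_i$ on $V$. There is such a net with at most $(1+4C')^{2r}$ points. It therefore suffices to treat single vectors. For a vector $v$, let $H$ attain the maximum in $\|v\|_{(h)}$.

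For (i), the net is nonrandom. Since $\sum_{j\in H}v_j^2\le\|v\|_{(h)}\|v\|_\infty$, Hoeffding's inequality gives
$$\sum_{j\in H\cap\mathcal U_i}|v_j|\ge2\gamma(\|v\|_{(h)}-\|v\|_\infty)-(\|v\|_{(h)}\|v\|_\infty\log p)^{1/2}$$
with probability at least $1-p^{-2}$. This implies $\nu(v)\le C'\nu_i(v)$. Take a union bound over $i$ and the net.

For (ii), let $k=\lceil2\gamma^{-2}\log p\rceil$. With probability at least $1-p^{2k}e^{-2\gamma^2k^2}$, any two disjoint $k$-sets have at least $\gamma k^2$ unlinked pairs between them. On this event, averaging over subsets shows that every $k$-set $I$ and every set $K$ satisfy
$$k^{-1}\sum_{i\in I}|K\cap\mathcal U_i|\ge\gamma(|K|-2k).$$
Take $K=\{j\in H:|v_j|>u\}$ and integrate over $0<u<\|v\|_\infty$. For every $v\in\mathbb R^p$ we get
$$k^{-1}\sum_{i\in I}\|v_{\mathcal U_i}\|_{(h)}\ge\gamma\|v\|_{(h)}-k\|v\|_\infty.$$
Thus, for each $v$, the inequality $\nu(v)\le C'\nu_i(v)$ fails for fewer than $k$ indices. ∎

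## S.3 Proof of Theorem S.1

Condition on $(A,S_1)$. Each row outside $R$ contributes at most one to $d^2$, so we restrict all matrices to $R$. Step I bounds the noise within bands, Step II shows that $\Pi$ nearly preserves $B$, and Step III treats the final fit.

Step I: Let $\Sigma_j$ be the compression of $\Sigma$ to the range of $\Pi_j$, omitting empty bands. We have $\|\Sigma_j\|\le2^j+\eta$; for $j=J$ this holds because $\|\Sigma\|\le p$. For $j\ge1$, we also have $\lambda_{\min}(\Sigma_j)\ge2^{j-1}-\eta$. Hence, for every $j$,
$$\|\Sigma_j\|\le2\lambda_{\min}(\Sigma_j)+3\eta+1.$$
The bands are orthogonal, so $\sum_j\operatorname{tr}\Sigma_j\le p$ and $\sum_j\|\Sigma_j\|_F^2\le\|\Sigma\|_F^2$. Therefore
$$\sum_j\|\Sigma_j\|\operatorname{tr}\Sigma_j\le2\|\Sigma\|_F^2+(3\eta+1)p.$$
For the second block, Lemma 1(ii) and the Cauchy–Schwarz inequality give
$$E\sum_j\|\Pi_j(S_e-\Sigma)\Pi_j\|\le C\Big\{\frac pT(J+1)\Big(1+\eta+\frac{\|\Sigma\|_F^2}{p}\Big)\Big\}^{1/2}+\frac{Cp}T\le C\tau.\tag{3}$$

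Step II: By (1), $S_2-\widehat\Sigma=\bar B\bar B^\top+W$, where
$$W=(S_e-\Sigma)-G\Gamma^{-1}G^\top+(\Sigma-\widehat\Sigma).$$
We have $\sum_j\|\Pi_jG\Gamma^{-1}G^\top\Pi_j\|\le\|\Gamma^{-1}\|\|G\|_F^2$, and the last term of $W$ contributes at most $\eta$ per band. Together with (3) and Lemma 4(i), this gives $\sum_j\|\Pi_jW\Pi_j\|=O_p(\tau)$.

Let $D_j$ be the matrix computed in band $j$. By Lemma 3, there are orthogonal matrices $O_j$ with
$$\sum_j\|D_jO_j-\Pi_j\bar B\|_F^2=O_p(\tau).$$
The columns of $D_j$ lie in the range of $\Pi_j$, so the left side equals $\|\sum_jD_jO_j-\bar B\|_F^2$. They also lie in the range of $\Pi$. Hence $\|(I-\Pi)\bar B\|_F^2=O_p(\tau)$, and Lemma 4(i) gives $\|(I-\Pi)B\|_F^2=O_p(\tau)$.

Step III: Now condition also on the second block, and let $S_e,G,\Gamma,\bar B$ refer to the third. Since $\operatorname{rank}\Pi\le r(J+1)$, Lemma 1(ii) gives
$$E\|\Pi(S_e-\Sigma)\Pi\|\le C(\|\Sigma\|\sqrt{J/T}+p/T)\le C(p/T+J\|\Sigma\|_F^2/p)\le C\tau.$$
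By (1) and Lemmas 3 and 4(i), $d^2(\widehat B,\Pi\bar B)=O_p(\tau)$. The result follows from
$$d(\widehat B,B)\le d(\widehat B,\Pi\bar B)+\|\bar B-B\|_F+\|(I-\Pi)B\|_F.\qquad∎$$

## S.4 Proof of Theorem 1

Work on the events of Lemmas 4(ii) and 5–7, and let $\Delta=L-\widetilde B\widetilde B^\top$. This matrix is symmetric, has rank at most $2r$, and has entries bounded by two. Step I controls its rows, Step II controls $Q\circ\Delta$, and Step III concludes.

Step I: The pilot objective at $B$ is at most $Ch\zeta+M\le C\bar M$. By optimality and the triangle inequality,
$$\|\Delta_{i,\mathcal U_i}\|_{(h)}\le C\bar M\qquad\text{for all }i.\tag{4}$$
Apply Lemma 7(ii) to the row space of $\Delta$. It gives $\|\Delta_a\|_{(h)}\le C\bar M$ for all but $C\log p$ indices $a$. We removed $\lceil\log^2p\rceil$ disjoint spanning sets, so for large $p$ one of them, say $I$, contains no exceptional index.

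Fix any $i\in R$, and write $\tilde b_i=\sum_{a\in I}c_a\tilde b_a$ with $|c_a|\le1$. The pilot cancels from the combination
$$v=\Delta_i-\sum_{a\in I}c_a\Delta_a=B\Big(b_i-\sum_{a\in I}c_ab_a\Big),$$
so $v\in\mathrm{col}(B)$ and $\|v\|_\infty\le r+1$. By (4) and the choice of $I$, $\|v_{\mathcal U_i}\|_{(h)}\le C\bar M$. Lemma 7(i) then gives $\|v\|_{(h)}\le C\bar M$. Therefore
$$\|\Delta_i\|_{(h)}\le C\bar M\qquad\text{for every }i\in R.\tag{5}$$

Step II: Choose a spanning set of at most $2r$ rows of $\Delta_{RR}$. Let $H\subset R$ collect the positions of the $h$ largest absolute entries of each of these rows, so $|H|\le2rh$.

By (5), the entries of $\Delta_{RR}$ in columns outside $H$ are at most $C\bar M/h\le C\zeta$ in absolute value. By symmetry, the same holds in rows outside $H$. Lemma 2 thus applies to the blocks $R\times(R\setminus H)$ and $(R\setminus H)\times H$. On the symmetric block $H\times H$, (5) bounds the absolute row sums by $C\bar M$, and $Q$ has bounded entries. Hence
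$$\|(Q\circ\Delta)_{RR}\|\le C(\|Q\|\zeta+\bar M).$$

Step III: We have
$$\widehat\Sigma-\Sigma_{RR}=\{Q\circ(S_1-\Sigma_Y)+Q\circ\Delta+(Q\circ\Sigma-\Sigma)\}_{RR}.\tag{6}$$
Lemmas 4(iii) and 5 give $\eta=O_p\{(p\log^3(p)/T)^{1/2}+\bar M\}$. Lemma 6 gives $\|\Sigma\|_F^2/p\le C\bar M$. Also $p-|R|\le C\log^2p$. Apply Theorem S.1 and use $(p\log^5(p)/T)^{1/2}\le p/T+\log^5p$. ∎

## S.5 Proof of Theorem 2

It suffices to show that $\|\widetilde B\widetilde B^\top-L\|_{\max}\le C\xi$ w.h.p. The bound on $\widehat\Sigma$ then follows from (6) and Lemmas 2, 4 and 5. The bound on $\widehat B$ follows as in Step III of Section S.4.

Step I: By Lemmas 4(ii) and 5, there is a constant $C_0$ such that, w.h.p.,
$$\|S_1-L\|\le C_0p\xi,\qquad\max_i\|(S_1-L)_{i,\mathcal U_i}\|\le C_0\sqrt p\,\xi.$$
For $C_1>C_0$, at most $r$ eigenvalues of $S_1$ reach the threshold. Thus $\|L-U\Lambda U^\top\|\le Cp\xi$, and $\|(I-UU^\top)L\|\le Cp\xi$. Since $S_1U=U\Lambda$, we also have
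$$\|LU-U\Lambda\|\le C_0p\xi,\qquad\|LU\Lambda^{-1}\|\le2,\qquad\|(I-P_B)U\|\le C_0/C_1.\tag{7}$$

Let $w_j$ be the rows of an orthonormal basis matrix of $\mathrm{col}(B)$. The mean of $\sum_{j\in\mathcal U_i}w_jw_j^\top$ is at least $(2\gamma-\mu/p)I$. By Hoeffding's inequality, its entries deviate by $O_p(\sqrt{\log(p)/p})$, uniformly in $i$. So w.h.p. $\|v_{\mathcal U_i}\|^2\ge\gamma\|v\|^2$ for all $i$ and all $v\in\mathrm{col}(B)$.

For large $C_1$, (7) now shows that every regression design in Step 1′ has smallest singular value at least $\sqrt\gamma/2$. Since $L_i=LP_B\iota_i$ and $\|P_B\iota_i\|^2\le\mu/p$,
$$\|x_i-U^\top L_i\|\le C\{\sqrt p\,\xi+\|(I-UU^\top)L_i\|\}\le C\sqrt p\,\xi.$$

Step II: Write $(x_1,\dots,x_p)^\top=LU+W$, so that $\max_i\|W_i\|\le C\sqrt p\,\xi$. Then
$$\widetilde B\widetilde B^\top-L=(LU\Lambda^{-1}U^\top L-L)+W\Lambda^{-1}U^\top L+LU\Lambda^{-1}W^\top+W\Lambda^{-1}W^\top.$$
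By Step I, the first term has norm at most $Cp\xi$. It is unchanged when multiplied by $P_B$ on both sides, so its entries are $O(\xi)$. By (7), the entries of the middle terms are at most $C\sqrt p\,\xi\cdot2\sqrt{\mu/p}$. Those of the last term are at most $Cp\xi^2/(C_1p\xi)$. All four are $O(\xi)$. ∎

## S.6 Proof of Theorem 3

It suffices to prove each term of the lower bounds separately. Only the first column of $B$ is nonzero in the constructions.

**Part I: the terms $1/T$ and $(M+1)/p$.** Take $\Sigma=I$ and loadings $1/2+\sigma_i/(4\sqrt T)$ with independent uniform signs $\sigma_i$. These satisfy Assumption 4 for large $p$.

Reveal the factors. Flipping one sign gives Kullback–Leibler divergence $1/8$, so by Pinsker's inequality any guess of $\sigma_i$ errs with probability at least $3/8$. Guess according to whether $\|\hat b_i\|>1/2$. Each wrong guess contributes at least $1/(16T)$ to $d^2$. The fraction of wrong guesses has mean at least $3/8$, so it exceeds $3/16$ with probability at least $3/16$.

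Next let $b$ have $\lfloor M\rfloor+1$ entries equal to $2^{-1/2}$ and the others zero. The parameter pairs $(b,I/2)$ and $(0,I/2+bb^\top)$ are admissible and give the same distribution. This yields the term $(M+1)/p$.

**Part II: the term $\delta_{p,T}$.** We combine moment matching, as in Lepski, Nemirovski and Spokoiny (1999), with Lindeberg's replacement method. For a small constant $c_0\le1/12$, put
$$a=\frac{c_0}{\sqrt{p\rho+2T}},\qquad k=\Big\lceil\frac{6\log p}{\log(2+p\rho/T)}\Big\rceil,\qquad\delta=\frac{\rho a}{8k}\asymp\delta_{p,T}.$$

Step I: For polynomials $q$ of degree at most $k$, Bernstein's inequality for derivatives gives
$$|q(\delta)-q(0)|\le\frac{2k\delta}a\sup_{[-a,a]}|q|=\frac\rho4\sup_{[-a,a]}|q|.$$
By the Hahn–Banach and Riesz theorems, this functional is represented by a signed measure $\pi_+-\pi_-$ on $[-a,a]$ with total variation at most $\rho/4$. Taking $q=1$ shows that $\pi_+$ and $\pi_-$ have equal mass, at most $\rho/8$.

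Write $[x]$ for the unit mass at $x$, and define probability measures
$$F_0\propto[0]+\pi_++\tfrac\rho2[a],\qquad F_1\propto[\delta]+\pi_-+\tfrac\rho2[a].$$
They share their first $k$ moments. Also $F_0(\{0\})\ge1-\rho$ and $F_1(\{\delta\})\ge1-\rho$. Their common mean $m$ satisfies $\delta\le3\rho a/16\le m\le a$, and their second moment is at most $\rho a^2$.

Step II: Let $X$ be symmetric with unit diagonal and independent upper entries, each with law $F_0$ or $F_1$. Then $EX=(1-m)I+m\mathbf 1_p\mathbf 1_p^\top$. For small $c_0$, Lemma 1(i) gives $\|X-EX\|\le1/4$ with probability at least $1-p^{-3}$. On that event,
$$X\succeq\delta\mathbf 1_p\mathbf 1_p^\top+\tfrac23I.\tag{8}$$

Under hypothesis $u\in\{0,1\}$, draw all upper entries from $F_u$. Let the loading column be $\sqrt{u\delta}\,\mathbf 1_p$ and let $\Sigma=X-u\delta\mathbf 1_p\mathbf 1_p^\top$, so that $\Sigma_Y=X$.

The upper entries of $\Sigma$ are nonzero independently, with probability at most $\rho$. Adding independent extra edges to this support produces an Erdős–Rényi network $A$ with density exactly $\rho$. If (8) fails, reset $\Sigma=I$. Then $\Sigma\in\mathcal C(A,0)$ always. Writing $\Sigma$ as a function of $A$ and an independent seed shows that each hypothesis is a mixture of reference models. Both satisfy Assumption 4.

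Step III: Change the law of the entries from $F_0$ to $F_1$, one at a time. Fix the pair $(i,j)$ being changed and condition on the other entries. Let $X^0$ be $X$ with that pair set to zero. By (8), $X^0\succeq I/2$ with probability at least $1-p^{-3}$. The complementary event contributes at most $p^{-3}$ to total variation.

Let $\varphi_\theta$ be the density of the panel when the pair has value $\theta$. Make a linear change of variables that whitens $X^0$ and diagonalizes the perturbation. Only $2T$ independent normal coordinates then depend on $\theta$, and their variances are $1+\lambda\theta$ with $|\lambda|\le2$.

For complex $|z|\le1/2$, the normal density continued analytically to variance $1+z$ has $L^1$-norm
$$\{|1+z|/\operatorname{Re}(1+z)\}^{1/2}\le(1+4|z|^2)^{1/4}\le e^{|z|^2}.$$
Thus $\|\varphi_\theta\|_1\le2$ for complex $|\theta|\le\theta_0=1/(4\sqrt T)$. By Cauchy's formula, the $l$th Taylor coefficient of $\varphi_\theta$ has $L^1$-norm at most $2\theta_0^{-l}$. Since $a/\theta_0\le\frac12(2+p\rho/T)^{-1/2}$, moment matching gives
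$$\Big\|\int\varphi_\theta\,d(F_0-F_1)(\theta)\Big\|_1\le4\sum_{l>k}(a/\theta_0)^l\le8p^{-3}.$$

Summing over pairs, the two laws of the panel are $O(1/p)$ apart in total variation. This proves the testing claim. The two loading matrices are at distance $\sqrt{p\delta}$, so any estimator has loss at least $\delta/4$ with probability at least $1/2-o(1)$ under one hypothesis. ∎

## S.7 Proof of Theorem 4

Apply (1) to the full sample. Lemma 1(ii) gives $\|S-\bar B\bar B^\top\|\le\|S_e\|=O_p(\|\Sigma\|+p/T)$. Lemmas 3, 4(i) and 5 then give the bound for the PCA estimator $\mathcal P(S)$.

That bound proves the second claim if $T\le p\rho$ or $\rho>1/(96\mu^2)$. Otherwise we use a rank–sparsity argument of the type in Chandrasekaran et al. (2011).

W.h.p., each row of $\Sigma$ has at most $8p\rho$ nonzero entries. Choose any $\widetilde B$ satisfying Assumption 4 such that each row of $S_1-\widetilde B\widetilde B^\top$ has at most $8p\rho$ entries larger than $C\zeta$ in absolute value. By Lemma 4(ii), $B$ is feasible w.h.p.

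The matrix $\Delta=L-\widetilde B\widetilde B^\top$ satisfies $(I-P_B)\Delta(I-P_{\widetilde B})=0$. Both projections have entries bounded by $\mu/p$. Expanding the identity gives
$$\|\Delta\|_{\max}\le3\mu^2p^{-1}\max_i\|\Delta_i\|_1\le3\mu^2(2C\zeta+16\rho\|\Delta\|_{\max}),$$
so $\|\Delta\|_{\max}=O(\zeta)$.

Soft-threshold $S_1-\widetilde B\widetilde B^\top$ at a large multiple of $\zeta$. The result $\widehat\Sigma$ vanishes off the support of $\Sigma$ and has entrywise error $O(\zeta)$, so $\eta\le Cp\rho\zeta$. Steps 3 and 4 do not use $A$. By Theorem S.1 and Lemma 6, they give loss
$$O_p\{1/T+\rho\log^{3/2}(p)/\sqrt T+\log^2(p)/p\}.$$
This suffices because $p\rho<T\le p$. ∎

## S.8 Proof of Theorem 5

**Part I: the test.** We restrict the covariance U-statistic of Cai and Ma (2013) to unlinked pairs. Let $X_t=(Y_{it}Y_{jt})_{i\le p,\,j\in\mathcal U_i}$ and
$$\hat\theta=\frac1{T(T-1)}\sum_{t\ne u}X_t^\top X_u.$$
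Its mean is $\theta=\sum_i\sum_{j\in\mathcal U_i}b_i^2b_j^2$, which is zero under $H_0$. Under $H_1$, $\sum_ib_i^4\le2s^2/p$. On the event $\|A-EA\|\le C\sqrt p$, it follows that $\gamma s^2\le\theta\le s^2$ for large $p$.

By Isserlis' formula, the covariance matrix $K$ of $X_t$ satisfies $\|K\|_F\le2\|\Sigma_Y\|_F^2$. By Lemma 6, $\|K\|_F/T\le C(s^2+p\omega)/T=o(s^2)$. Hence, uniformly under both hypotheses,
$$\operatorname{var}(\hat\theta)\le\frac{4\theta\|K\|}T+\frac{2\|K\|_F^2}{T(T-1)}=o(s^4).$$
Reject when $\hat\theta>\gamma s^2/2$, and apply Chebyshev's inequality.

**Part II: the lower bound.** Let $q=\lceil\omega/2\rceil$ and $m=\lfloor p/q\rfloor$. We first show that w.h.p. there are $m$ disjoint cliques of size $q$.

Take $q$ disjoint groups of $m$ vertices, and extend the cliques by one group at a time. A new vertex is linked to all of a given current clique with probability at least $\rho^{q-1}\ge p^{-1/2}$, independently over such pairs. The resulting random bipartite graph has a perfect matching with probability $1-o(1/p)$ (Janson, Łuczak and Ruciński, 2000, Section 4.1). A union bound over the groups proves the claim.

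Give all members of a clique the same standard normal error, independently across cliques. Under $H_1$, give them the same loading $\beta u_c$, where the $u_c$ are independent uniform signs and $\beta^2=s/(mq)\le2s/p$. Other vertices have zero loadings and independent errors. The data reduce to an $m\times T$ standard normal matrix $Z$ under $H_0$, and to $\beta uf^\top+Z$ under $H_1$.

Conditioning $f$ on $\|f\|^2\le2T$ changes the latter law by $o(1)$ in total variation. With primes denoting independent copies, the conditioned law satisfies
$$1+\chi^2=E\,e^{\beta^2(u^\top u')(f^\top f')}\le E\,e^{m\beta^4(f^\top f')^2/2}\le\frac{1+o(1)}{(1-2Tm\beta^4)^{1/2}}.$$
Since $Tm\beta^4\le4Ts^2/(p\omega)\to0$, the total variation distance between the hypotheses tends to zero. ∎

## S.9 Proof of Proposition 1

We use projected PCA (Fan, Liao and Wang, 2016), with a projection learned from $A$. The assumptions force $v_p=O(1)$. The estimator below always has loss $O_p(1)$, so by passing to subsequences we may assume $pv_p^2\to\infty$.

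Step I: This step follows Lemma 5 in the supplement of ZFZ. Let $\widehat\Theta$ maximize the network likelihood over symmetric matrices of rank at most $r+2$ that obey the entrywise bound. By strong concavity,
$$c\|\widehat\Theta-\Theta\|_F^2-Cp\le\sqrt{2r+4}\,\|A-EA\|\,\|\widehat\Theta-\Theta\|_F.$$
Lemma 1(i) gives $\|\widehat\Theta-\Theta\|_F^2=O_p(p)$.

Let $\Pi$ project onto the span of $\mathbf 1_p$ and the columns of $\widehat\Theta$. Then
$$(I-\Pi)B\Omega B^\top J_p=(I-\Pi)(\Theta-\widehat\Theta)J_p,$$
and therefore $\|(I-\Pi)B\|_F^2=O_p(v_p^{-2})$. The same bound holds for $B_T$.

Step II: Use the full sample and set $\widehat B=\mathcal P(\Pi S\Pi)$. The projection $\Pi$ depends only on $A$, and Lemma 5 gives $\operatorname{tr}(\Pi\Sigma)=O_p(\sqrt p)$. Taking expectations given $A$,
$$\|\Pi G\|_F^2=O_p(\sqrt p/T),\qquad\|\Pi S_e\Pi\|=O_p(\sqrt p).$$
Hence $\|\Pi\bar B-B_T\|_F^2=O_p(v_p^{-2}+\sqrt p/T)$, and $\sigma_r^2(\Pi\bar B)\ge cp$ w.h.p. By (1) and Lemmas 3 and 1(v), $d^2(\widehat B,\Pi\bar B)=O_p(1)$. The triangle inequality completes the proof. ∎

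## References

Bai, J. (2003). Inferential theory for factor models of large dimensions. *Econometrica* 71, 135–171.

Bandeira, A. S. and van Handel, R. (2016). Sharp nonasymptotic bounds on the norm of random matrices with independent entries. *Ann. Probab.* 44, 2479–2506.

Cai, T. T. and Ma, Z. (2013). Optimal hypothesis testing for high dimensional covariance matrices. *Bernoulli* 19, 2359–2388.

Chamberlain, G. and Rothschild, M. (1983). Arbitrage, factor structure, and mean-variance analysis on large asset markets. *Econometrica* 51, 1281–1304.

Chandrasekaran, V., Sanghavi, S., Parrilo, P. A. and Willsky, A. S. (2011). Rank-sparsity incoherence for matrix decomposition. *SIAM J. Optim.* 21, 572–596.

Chen, R. Y., Gittens, A. and Tropp, J. A. (2012). The masked sample covariance estimator: an analysis using matrix concentration inequalities. *Inf. Inference* 1, 2–20.

Chen, Z. and Zhang, X.-D. (2026). The order of the inertia bound for random graphs. arXiv:2611.27000.

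Christiano, P. (2014). Online local learning via semidefinite programming. arXiv:1403.5287.

Fan, J., Liao, Y. and Wang, W. (2016). Projected principal component analysis in factor models. *Ann. Statist.* 44, 219–254.

Fan, J., Yan, Y. and Zheng, Y. (2024). When can weak latent factors be statistically inferred? arXiv:2407.03616.

Janson, S., Łuczak, T. and Ruciński, A. (2000). *Random Graphs*. Wiley.

Juhász, F. (1982). The asymptotic behaviour of Lovász' ϑ function for random graphs. *Combinatorica* 2, 153–155.

Lepski, O., Nemirovski, A. and Spokoiny, V. (1999). On estimation of the $L_r$ norm of a regression function. *Probab. Theory Related Fields* 113, 221–253.

Li, J., Xu, G. and Zhu, J. (2024). High-dimensional factor analysis for network-linked data. arXiv:2403.17121.

Lovász, L. (1979). On the Shannon capacity of a graph. *IEEE Trans. Inform. Theory* 25, 1–7.

Ma, Z., Ma, Z. and Yuan, H. (2020). Universal latent space model fitting for large networks with edge covariates. *J. Mach. Learn. Res.* 21.

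Powers, R. T. and Størmer, E. (1970). Free states of the canonical anticommutation relations. *Comm. Math. Phys.* 16, 1–33.

Tropp, J. A. (2015). An introduction to matrix concentration inequalities. *Found. Trends Mach. Learn.* 8, 1–230.

Vershynin, R. (2018). *High-Dimensional Probability*. Cambridge University Press.

Yu, L., He, Y., Zhang, X. and Zhu, J. (2020). Network-assisted estimation for large-dimensional factor model with guaranteed convergence rate improvement. arXiv:2001.10955.

Zhang, A. R., Cai, T. T. and Wu, Y. (2022). Heteroskedastic PCA: algorithm, optimality, and applications. *Ann. Statist.* 50, 53–80.

Zhao, Y., Fan, X. and Zhang, B. (to appear). Network assisted approximate factor model estimation. *Statistica Sinica*, doi:10.5705/ss.202024.0170.
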